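\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\vskip5pt}

\begin{document}

\title{Osgood-Type Gain Theorems for Safety Verification of Interconnected Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the gains between local barrier functions can be before these functions cease to certify safety of an interconnection. The barrier inequalities are in dissipation form, with decay rates that obey a common linear bound. For a finite network with arbitrary class $\K$ gains, they guarantee safety if and only if a certain series diverges along every walk of the interconnection graph. In that case a minimum of rescaled local barrier functions is a certificate. The same condition is necessary and sufficient for countable networks with uniformly doubling gains, among solutions with uniformly bounded constraint violations. A counterexample shows that doubling cannot be omitted. Osgood's uniqueness criterion and the Denjoy--Carleman theorem correspond to a single loop and to an infinite linear string.
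\end{abstract}

\section{Introduction}

A barrier function proves that a system stays in a safe set by an inequality on its derivative \cite{ames}, and an input-to-state safety (ISSf) barrier function also bounds the effect of a disturbance \cite{kolathaya}. For a large system, one would like to find such functions locally and then combine them. The obstacle is circularity, since each constraint is known to hold only as long as the neighboring constraints hold.

Lyu, Xu and Hong \cite{lyu} proposed to break this circle by a small-gain condition, with a composite barrier function of the form $\min\{\phi(h_1),h_2\}$. They treated constraints of high relative degree in \cite{lyu2}. Wang, Liu and Jiang \cite{wang} recently proved a theorem for finite networks that imposes the cyclic small-gain condition only on the negative axis. These conditions are sufficient, and they give bounds that are uniform in time. They are not necessary for safety. Indeed, for finitely many Lipschitz subsystems and products of suitably regular sets, no condition on the loops is needed \cite{saoud,dekkaki}. That principle does not cover non-Lipschitz dynamics, constraints that share states, or infinite networks.

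An exact answer is known for a single barrier function. Konda, Ames and Coogan \cite{konda} characterized the admissible scalar inequalities by means of Osgood's integral \cite{osgood}. Related series conditions are known for scalar Volterra equations \cite{okrasinski}, and generalized Osgood conditions for particular coupled Abel equations \cite{myd1,myd2}. For an infinite string with linear gains, the answer is the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{hormander}. We know of no exact result for a general graph with nonlinear gains.

This leads to a question: exactly which gains allow one to infer safety of the network from the local barrier inequalities? The answer cannot be read from the size of a loop gain. A loop may amplify small violations by an unbounded factor and still be safe. Moreover, a network may be unsafe although each of its simple cycles is safe.

We show that the deciding quantity is the time a violation needs to build up from zero. Suppose that $\phi_{ij}$ is the gain from constraint $j$ to constraint $i$, and that the decay rates obey a common linear bound. The condition is that
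\[
\sum_{k\ge0}\frac{r_k}{\phi_{i_ki_{k+1}}(r_{k+1})}=\infty
\]
for every walk $i_0,i_1,\dots$ and all $r_k\in(0,1]$. It is necessary and sufficient for finite networks with arbitrary class $\K$ gains (Theorem \ref{thm:finite}). It is also necessary and sufficient for countable networks with uniformly doubling gains and uniformly bounded violations (Theorem \ref{thm:infinite}), but it is not sufficient for all countable networks (Proposition \ref{prop:counter}). For finite, strongly connected networks with subhomogeneous gains, it reduces to one integral (Corollary \ref{cor:integral}).

\textbf{Notations and Terminologies.} We write $r^-=\max\{0,-r\}$, $r^+=\max\{0,r\}$, and $\|u\|=\sup_t|u(t)|$. Inequalities between vectors are componentwise. A maximum or supremum over the empty set is $0$. The classes $\K$ and $\K_\infty$, and their extended versions on $\R$, are as in \cite{lyu}. For $\dot x=f(x,u)$, we put
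\[
D_+h(x,u)=\liminf_{s\to0^+}\frac{h(x+sf(x,u))-h(x)}{s}.
\]

\section{Preliminaries}

Let $I$ be a finite or countable set, and consider
\begin{equation}\label{eq:sys}
\dot x_i=f_i(x,u),\qquad i\in I,
\end{equation}
where $x_i\in\R^{n_i}$, $x=(x_i)_{i\in I}$ and $u\in\R^m$. Each $f_i$ is continuous and depends on finitely many $x_j$. A solution is a family of absolutely continuous functions satisfying \eqref{eq:sys} almost everywhere, and it need not be unique. Each constraint $h_i(x)\ge0$ is given by a $C^1$ function of finitely many $x_j$. The safe set is $\setS=\{x:h_i(x)\ge0\ \forall i\}$.

Fix finite sets $N_i\subset I$, which may contain $i$. The interconnection graph has an edge from $i$ to each $j\in N_i$. Fix also gains $\phi_{ij}$ ($j\in N_i$) and $\gamma_i$ of class $\K$, and decay rates $\alpha_i$ of extended class $\K$.

\begin{definition}[Local ISSf-Barrier Functions]
The $h_i$ are local ISSf-barrier functions if, for all $i$, $x$ and $u$, their derivatives along \eqref{eq:sys} satisfy
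\begin{equation}\label{eq:bf}
\dot h_i\ge-\alpha_i(h_i)-\max_{j\in N_i}\phi_{ij}(h_j^-)-\gamma_i(|u|).
\end{equation}
\end{definition}

\begin{remark}
The signed dissipation inequalities of \cite{lyu2}, for relative degree one, imply \eqref{eq:bf}. The preprint \cite{lyu} uses an implication form with $|h_j|$ in place of $h_j^-$. This lets a very safe neighbor cause a violation. For instance, the system of \cite[Example 1]{lyu} has $\dot x_1=-0.36\pi$ at $x=(0,3\pi/2)$, $u=0$, so its safe quadrant is not invariant. We use no result of \cite{lyu} in our proofs.
\end{remark}

\begin{definition}[Guaranteed Safety]\label{def:safe}
The gains guarantee safety if the following holds for every system \eqref{eq:sys} and all $h_i$ satisfying \eqref{eq:bf}. If a solution on $[0,T]$ with $u=0$ starts in $\setS$ and has $h_i(x(t))\ge-1$ for all $i$ and $t$, then it stays in $\setS$.
\end{definition}

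For finite $I$, the bound $h_i\ge-1$ is no restriction, since a solution that leaves $\setS$ can be stopped in time. For infinite $I$, some bound is indispensable: the string $\dot x_k=-x_k+x_{k+1}$, with $h_k=x_k$, has the solution $x_k=-(\frac{d}{dt}+1)^ke^{-1/t}$ starting at zero.

Put $a_i(r)=-\alpha_i(-r)$ for $r\ge0$.

\begin{assumption}\label{ass}
There is $L$ such that $a_i(r)\le Lr$ for all $i\in I$ and $r\in[0,1]$.
\end{assumption}

For finite $I$, this holds whenever the $\alpha_i$ are locally Lipschitz.

\begin{definition}[Violation Profile]
A profile is a family of absolutely continuous functions $v_i:[0,T]\to[0,1]$ with $v_i(0)=0$ and, almost everywhere,
\begin{equation}\label{eq:profile}
\dot v_i\le-a_i(v_i)+\max_{j\in N_i}\phi_{ij}(v_j).
\end{equation}
An undamped profile is defined in the same way with $a_i=0$.
\end{definition}

Every profile is also an undamped profile.

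\begin{lemma}\label{lem:reduce}
If every profile is zero, then the gains guarantee safety. If there is a nonzero profile of class $C^1$, then they do not.
\end{lemma}

\pf For a solution as in Definition \ref{def:safe}, let $v_i=h_i(x(\cdot))^-$. Where $v_i>0$, \eqref{eq:profile} follows from \eqref{eq:bf}. Almost everywhere on $\{v_i=0\}$, its left side is zero and its right side is nonnegative. Hence $v$ is a profile, which proves the first claim.

Given a nonzero $C^1$ profile, let $g_i:\R\to\R$ be a continuous extension of $\dot v_i$. Take $x_i=(z_i,p_i)$, $h_i=p_i$, $\dot z_i=1$ and
\[
\dot p_i=\max\Big\{-g_i(z_i),\,-\alpha_i(p_i)-\max_{j\in N_i}\phi_{ij}(p_j^-)\Big\}.
\]
Then \eqref{eq:bf} holds. By \eqref{eq:profile}, $x_i(t)=(t,-v_i(t))$ is a solution, and it leaves $\setS$.
\epf

\section{Gain Chains}

In this section, we introduce the condition that replaces the small-gain condition and prove that it is necessary.

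\begin{definition}[Gain Chain]
A chain is a sequence $(i_k,r_k)_{k\ge0}$ of nodes and levels with $i_{k+1}\in N_{i_k}$ and $r_k\in(0,1]$. Its step times are
\[
\tau_k=\frac{r_k}{\phi_{i_ki_{k+1}}(r_{k+1})},
\]
and its duration is $\sum_k\tau_k$. The \emph{chain condition} holds if no chain has finite duration.
\end{definition}

A chain runs from an effect back to its causes. Without decay, a violation $r_{k+1}$ at node $i_{k+1}$ can produce a violation $r_k$ at node $i_k$ in time $\tau_k$.

For one node with a loop of gain $\phi$, the chain condition is Osgood's condition $\int_0^1dr/\phi(r)=\infty$. Indeed, $\int_{r_{k+1}}^{r_k}dr/\phi\le\tau_k$, and finite duration forces $r_k\to0$. Conversely, the levels $r_k=2^{-k}$ give $\tau_k\le4\int_{r_{k+2}}^{r_{k+1}}dr/\phi$.

\begin{proposition}\label{prop:nec}
Let $\theta>1$. If a chain of finite duration satisfies
\begin{equation}\label{eq:beat}
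\phi_{i_ki_{k+1}}(r_{k+1})\ge\theta a_{i_k}(r_k),\qquad\forall k,
\end{equation}
then the gains do not guarantee safety. In particular, under Assumption \ref{ass} the chain condition is necessary for guaranteed safety.
\end{proposition}

\pf Let $c=2\theta/(\theta-1)$, $s_k=c\sum_{l\ge k}\tau_l$, and
\[
R_i(k)=\sup\{r_l:l\ge k,\ i_l=i\}.
\]
If node $i$ is visited infinitely often, its levels tend to zero, because $r_l\le\tau_l\max_j\phi_{ij}(1)$. Hence every nonempty supremum is attained, and $R_i(k)\to0$ as $k\to\infty$.

Take a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. On $[s_{k+1},s_k]$, define
\[
v_i(t)=R_i(k+1)+\big(R_i(k)-R_i(k+1)\big)\chi\Big(\frac{t-s_{k+1}}{c\tau_k}\Big).
\]
Let $v_i=0$ for $t\le0$ and $v_i=R_i(0)$ for $t\ge s_0$. Then $v_i$ is continuous, nondecreasing, and $C^1$ away from $t=0$.

We check \eqref{eq:profile} at $t>0$. If $v_i(t)=0$, then $\dot v_i(t)=0$ and there is nothing to prove. Otherwise, let $k$ be the largest index with $i_k=i$ and $r_k\ge v_i(t)$. Then $R_i(k+1)<v_i(t)\le R_i(k)=r_k$. Therefore $t>s_{k+1}$, which gives $v_{i_{k+1}}(t)\ge r_{k+1}$.

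If $t\le s_k$, then $\dot v_i(t)\le2r_k/(c\tau_k)$. If $t>s_k$, then $v_i$ is constant on $[s_k,t]$ and $\dot v_i(t)=0$. In both cases, \eqref{eq:beat} yields
\begin{align*}
\dot v_i(t)+a_i(v_i(t))&\le\Big(\frac2c+\frac1\theta\Big)\phi_{ii_{k+1}}(r_{k+1})\\
&\le\phi_{ii_{k+1}}(v_{i_{k+1}}(t)).
\end{align*}
This proves \eqref{eq:profile}. It also shows that $\dot v_i(t)\to0$ as $t\downarrow0$, so $v_i$ is $C^1$ on $\R$. Since $v_{i_0}(s_0)\ge r_0$, Lemma \ref{lem:reduce} applies.

Under Assumption \ref{ass}, \eqref{eq:beat} holds with $\theta=2$ as soon as $2L\tau_k\le1$. It therefore holds for a tail of any chain of finite duration.
\epf

\begin{remark}
The system in Lemma \ref{lem:reduce} has a product safe set and a continuous vector field. The $v_i$ just constructed satisfy \eqref{eq:profile} on all of $\R$, so $\dot z=1$ with $h_i=-v_i(z)$ is another unsafe system satisfying \eqref{eq:bf}. Thus the chain condition remains necessary for smooth vector fields if the constraints may share states. We do not claim necessity within the class of finite Lipschitz networks with product constraints studied in \cite{saoud,dekkaki}.
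\end{remark}

\section{Gain Theorems for Safety Verification}

A chain records one cause for each effect, and it restarts each node from zero. The main results say when this loses no information about safety.

\begin{theorem}\label{thm:finite}
Let $I$ be finite, and let Assumption \ref{ass} hold. The following are equivalent.

(i) The gains guarantee safety.

(ii) The chain condition holds.

(iii) There are $\psi_i$ of extended class $\K_\infty$ and $\gamma$ of class $\K$ such that, for every system satisfying \eqref{eq:bf}, the function $h=\min_i\psi_i(h_i)$ is locally Lipschitz on $\{-1<h<0\}$ and satisfies there
\begin{equation}\label{eq:composite}
h(x)\le-\gamma(|u|)\ \Rightarrow\ D_+h(x,u)\ge h(x).
\end{equation}

In this case, every solution starting in $\setS$ satisfies
\begin{equation}\label{eq:issf}
h(x(t))\ge-e^t\gamma(\|u\|)\quad\text{while }e^t\gamma(\|u\|)<1.
\end{equation}
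\end{theorem}

\begin{theorem}\label{thm:infinite}
Let $I$ be finite or countable, and let Assumption \ref{ass} hold. Suppose that the gains are uniformly doubling, that is, for some $K\ge2$,
\begin{equation}\label{eq:doubling}
\phi_{ij}(r)\le K\phi_{ij}(r/2),\quad\forall i,\ j\in N_i,\ r\in(0,1].
\end{equation}
Then the gains guarantee safety if and only if the chain condition holds.
\end{theorem}

\begin{remark}
Condition \eqref{eq:doubling} covers all concave gains, and all gains $\mu_{ij}r^{q_{ij}}$ with bounded exponents and arbitrary coefficients. The chain condition is unaffected when all gains are multiplied by one constant. Hence both theorems remain true with a sum in place of the maximum in \eqref{eq:bf}, provided that $\sup_i|N_i|<\infty$. Part (iii) shows that minima of rescaled barrier functions, as proposed in \cite{lyu}, certify all that \eqref{eq:bf} implies about safety of a finite network, once the rate in \eqref{eq:composite} is allowed to be negative. The growth in \eqref{eq:issf} cannot be removed, as $\dot x=x+u$ with barrier function $x$ shows.
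\end{remark}

The proofs rest on two lemmas that extract a chain from a violation. The first has a constant that depends on the size of the network, and the second does not.

\begin{lemma}\label{lem:finite}
Let $|I|=n$ and $\theta>1$. If there is a nonzero profile on $[0,T]$, then there is a chain of duration at most $n\theta T/(\sqrt\theta-1)$ with
\begin{equation}\label{eq:beat2}
\phi_{i_ki_{k+1}}(r_{k+1})\ge a_{i_k}(r_k/\theta),\qquad\forall k.
\end{equation}
The same holds for undamped profiles, with $a_i=0$.
\end{lemma}

\pf See Appendix A.\epf

\begin{lemma}\label{lem:infinite}
Assume \eqref{eq:doubling}, and put $p=\log_2K$ and $A=K(p+1)^2$. If an undamped profile has $v_i(T)=r>0$, then there is a chain starting at $(i,r)$ of duration at most $(A+1)T$.
\end{lemma}

\pf See Appendix B.\epf

\noindent\textbf{Proof of Theorem \ref{thm:infinite}.} Necessity is Proposition \ref{prop:nec}. Under the chain condition, every profile is zero by Lemma \ref{lem:infinite}, and Lemma \ref{lem:reduce} gives safety.
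\epf

\noindent\textbf{Proof of Theorem \ref{thm:finite}.} Proposition \ref{prop:nec} gives (i)$\Rightarrow$(ii).

Assume (ii). As in Lyapunov small-gain theory \cite{jiang,dashkovskiy}, we obtain the $\psi_i$ by inverting a path in the positive orthant. Let
\[
F_i(z)=\max_{j\in N_i}\phi_{ij}(\min\{z_j^+,1\}).
\]
For $\varepsilon\in(0,1)$, Peano's theorem gives a solution $z^\varepsilon$ on $[0,2]$ of $\dot z_i=F_i(z)+\varepsilon$, $z(0)=0$. These solutions are equi-Lipschitz. A uniform limit $z$ along a sequence $\varepsilon\to0$ solves $\dot z=F(z)$, so $(\min\{z_i,1\})_i$ is an undamped profile. It is zero by Lemma \ref{lem:finite}. Hence $z^\varepsilon(2)\to0$.

Choose $\varepsilon_l\downarrow0$ with $z_i^{\varepsilon_1}(2)<1$ and $z_i^{\varepsilon_{l+1}}(2)<z_i^{\varepsilon_l}(1)$ for all $i$ and $l$. Join each arc $z^{\varepsilon_{l+1}}|_{[1,2]}$ to the arc $z^{\varepsilon_l}|_{[1,2]}$ by a straight segment. Traverse the segment so quickly that each velocity component exceeds $1+\max_{i,j}\phi_{ij}(1)$. Every arc takes unit time, so we obtain a piecewise $C^1$ path $\sigma:(-\infty,0]\to(0,1)^{|I|}$ with $\sigma(-\infty)=0$. Its one-sided derivatives are positive, and
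\[
\sigma_i'(s+)\ge F_i(\sigma(s))+\eta(s),\qquad s<0,
\]
for a positive nondecreasing function $\eta$.

Choose $\kappa\in\K_\infty$ with $\kappa(e^s)\le\eta(s)$ for $s<0$, and put $\gamma=\kappa^{-1}\circ\max_i\gamma_i$. Define $\psi_i(-\sigma_i(s))=-e^s$ for $s\le0$, and extend $\psi_i$ continuously to $\R$ with slope one. The Lipschitz property of $h$ is then immediate.

Suppose that $h(x)=-e^s\le-\gamma(|u|)$ with $s<0$. Then $h_j^-\le\sigma_j(s)$ for every $j$. An index $i$ attaining the minimum has $h_i=-\sigma_i(s)<0$, so \eqref{eq:bf} gives
\[
\dot h_i\ge-F_i(\sigma(s))-\eta(s)\ge-\sigma_i'(s+).
\]
The function $\psi_i$ is increasing, and its left derivative at $-\sigma_i(s)$ is $e^s/\sigma_i'(s+)$. Thus $D_+(\psi_i\circ h_i)\ge-e^s$. Taking the minimum over these indices proves (iii).

Finally, assume (iii) and suppose that \eqref{eq:issf} fails. By continuity, it fails at some $t_1$ such that $h(x(t))>-1$ on $[0,t_1]$. Let $t_0$ be the last time before $t_1$ with $h(x(t_0))=-\gamma(\|u\|)$. By \eqref{eq:composite}, $e^{-t}h(x(t))$ is nondecreasing on $[t_0,t_1]$. Hence $h(x(t_1))\ge-e^{t_1}\gamma(\|u\|)$, a contradiction. Since $\setS=\{h\ge0\}$, the case $u=0$ of \eqref{eq:issf} gives (i).
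\epf

\begin{remark}
For finite $I$ and arbitrary decay rates, the same arguments give a test that is exact up to an arbitrarily small margin. Fix any $\theta>1$. By Lemmas \ref{lem:reduce} and \ref{lem:finite}, safety is guaranteed if no chain of finite duration satisfies \eqref{eq:beat2}. By Proposition \ref{prop:nec}, it is not guaranteed if some chain of finite duration satisfies \eqref{eq:beat}.
\end{remark}

Theorem \ref{thm:finite} needs no regularity of the gains, but Theorem \ref{thm:infinite} does.

\begin{proposition}\label{prop:counter}
Let $I=\{0,1,\dots\}$, $N_k=\{k+1\}$ and $\alpha_k(r)=r$. There are class $\K$ gains that satisfy the chain condition and do not guarantee safety.
\end{proposition}

\pf See Appendix C.\epf

We next relate the chain condition to the small-gain condition. For $\lambda\ge1$, consider all simple cycles $i_1,\dots,i_c,i_{c+1}=i_1$, including loops, and all levels $r_l\in(0,1]$ with $r_{c+1}=r_1$ such that
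\[
\lambda r_l\le\phi_{i_li_{l+1}}(r_{l+1}),\qquad l=1,\dots,c.
\]
Let $\rho(\lambda)$ be the supremum of $\min_lr_l$ over these choices. It measures the level up to which the cyclic small-gain condition fails for the gains $\phi_{ij}/\lambda$. Safety allows it to fail for every $\lambda$, provided that $\rho$ decreases fast enough.

\begin{corollary}\label{cor:integral}
Let the graph be finite and strongly connected, and let Assumption \ref{ass} hold. Suppose that the gains are subhomogeneous, that is, there are $d_i>0$ with
\begin{equation}\label{eq:subhom}
\phi_{ij}(\theta^{d_j}r)\ge\theta^{d_i}\phi_{ij}(r),\qquad\forall\theta,r\in(0,1].
\end{equation}
Then the gains guarantee safety if and only if
\begin{equation}\label{eq:logint}
\int_1^\infty\log\frac1{\rho(\lambda)}\,\frac{d\lambda}{\lambda^2}=\infty .
\end{equation}
\end{corollary}

\pf See Appendix D.\epf

Concave gains satisfy \eqref{eq:subhom} with $d_i=1$. The form of \eqref{eq:logint} is borrowed from the logarithmic integral of quasianalyticity \cite[Theorem 19.11]{rudin}.

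We close the section with four examples. Assumption \ref{ass} is in force, and the gains are specified on $(0,1]$.

\begin{example}[Two subsystems]
Let $q>0$, $b_1,b_2\ge0$ and $\Lambda(r)=\log(c/r)$, where $c\ge e$ is so large that
\[
\phi_{12}(r)=r^q\Lambda(r)^{b_1},\qquad\phi_{21}(r)=r^{1/q}\Lambda(r)^{b_2}
\]
are increasing. Then safety is guaranteed if and only if
\[
b:=b_1+qb_2\le1+q.
\]
Indeed, \eqref{eq:subhom} holds with $d_1=q$ and $d_2=1$. The two cycle inequalities imply $\lambda^{1+q}\le\Lambda(\min\{r_1,r_2\})^b$, which gives \eqref{eq:logint} when $b\le1+q$. When $b>1+q$, take $\log(1/r_1)=C\lambda^{(1+q)/b}$ and $r_2=\phi_{21}(r_1)/\lambda$. As $\lambda\to\infty$, $\Lambda(r_2)\sim\Lambda(r_1)/q$. Hence, for a large fixed $C$, both inequalities hold for all large $\lambda$, and the integral converges.

With linear decay rates and $b>0$, the small-gain condition fails at every small level. For $q=1$, $b_1=0$ and $b_2=2$, safety is guaranteed although $\phi_{21}$ fails Osgood's test.
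\end{example}

\begin{example}[Safe cycles in an unsafe network]
Choose nondecreasing functions $\Lambda_1,\Lambda_2\ge1$ on $[0,\infty)$ with
\[
\frac{\Lambda_i'}{\Lambda_i}\le\frac12,\quad\max_i\Lambda_i(y)=e^{y/4},\quad\int_0^\infty\frac{dy}{\Lambda_i}=\infty.
\]
To build them, let one follow $e^{y/4}$. The other stays constant until its integral has grown by one, and then catches up at logarithmic rate $1/2$. Then exchange their roles and repeat.

Put $\phi_{ii}(r)=r\Lambda_i(\log(1/r))$ and $\phi_{12}(r)=\phi_{21}(r)=r$. Each loop alone satisfies Osgood's condition, and the cycle of length two is linear. So each simple cycle alone guarantees safety. However, $\rho(\lambda)\ge\lambda^{-4}$, and by Corollary \ref{cor:integral} the network does not.
\end{example}

\begin{example}[Linear string]
Let $N_k=\{k+1\}$ and $\phi_{k,k+1}(r)=\mu_kr$, with $\mu_k>0$ nondecreasing. The chain condition is equivalent to $\sum1/\mu_k=\infty$. Necessity follows by taking constant levels. Conversely, a chain starting at node $0$ has $\tau_0\cdots\tau_k\ge r_0\mu_k^{-k-1}$. Carleman's inequality
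\[
\sum_k(\tau_0\cdots\tau_k)^{1/(k+1)}\le e\sum_k\tau_k
\]
then gives $e\sum\tau_k\ge r_0\sum1/\mu_k$. Other starting nodes are treated by shifting the index.

Suppose that $|g^{(k)}|\le M_k$ on $[0,T]$, $g^{(k)}(0)=0$ for all $k$, and $\mu_k=M_{k+1}/M_k$. Then $v_k=|g^{(k)}|/M_k$ is an undamped profile. So Lemma \ref{lem:infinite} contains the uniqueness part of the Denjoy--Carleman theorem.
\end{example}

\begin{example}[Nonlinear string]
Let $N_k=\{k+1\}$ and $\phi_{k,k+1}(r)=r^{q_k}$ with $0<q_k\le1$. Put $w_0=1$ and $w_k=q_0\cdots q_{k-1}$. Then safety is guaranteed if and only if
\begin{equation}\label{eq:entropy}
\sum_kw_k\log(e/w_k)=\infty .
\end{equation}
To see this, note that any chain can be extended back to node $0$, and then
\[
w_k\log\frac1{\tau_k}=w_k\log\frac1{r_k}-w_{k+1}\log\frac1{r_{k+1}}.
\]
Thus the partial sums of $\sum w_k\log(1/\tau_k)$ are bounded above. Since $w\log(e/w)\le w\log(1/\tau)+\tau$, finite duration contradicts \eqref{eq:entropy}. If \eqref{eq:entropy} fails, the levels defined by $w_k\log(1/r_k)=\sum_{l\ge k}w_l\log(1/w_l)$ give the summable step times $\tau_k=w_k$. Theorem \ref{thm:infinite} now proves the claim.

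For $w_k$ of order $1/(k\log^bk)$, the string is safe exactly when $b\le2$. Every finite truncation is safe, because it has no cycle.
\end{example}

\section{Conclusion}

With linearly bounded decay rates, local barrier inequalities in dissipation form guarantee safety of a finite network exactly when no gain chain has finite duration. A minimum of rescaled barrier functions then certifies safety and bounds the effect of small inputs on finite horizons. For countable networks with uniformly bounded violations, the same criterion is exact for uniformly doubling gains and can fail for general gains.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:finite}}

Put $\beta=\sqrt\theta$. Call a pair $(i,m)$, $m\ge1$, \emph{reached} if $v_i$ takes the value $\beta^{-m}$. Let $s(i,m)$ be the first time it does so, and let $\delta(i,m)=s(i,m)-s(i,m+1)$. Some pair is reached. For each $i$, the sum of $\delta(i,m)$ over the reached pairs is at most $T$.

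Fix a reached pair and write $s=s(i,m)$. Let $s'$ be the last time before $s$ with $v_i(s')=\beta^{-m-1}$, so that $s-s'\le\delta(i,m)$. Put $M_j=\max_{[0,s]}v_j$. Integrating \eqref{eq:profile} over $[s',s]$ gives some $j\in N_i$ with
\begin{equation}\label{eq:cell}
(\beta-1)\beta^{-m-1}\le(s-s')\big[\phi_{ij}(M_j)-a_i(\beta^{-m-1})\big].
\end{equation}
In particular, $0<M_j\le1$. Choose $m'\ge1$ with $\beta^{-m'}<M_j\le\beta^{1-m'}$. Then $(j,m')$ is reached, and $s(j,m')<s(i,m)$. For the levels $r=\beta^{1-m}$ and $r'=\beta^{1-m'}$, \eqref{eq:cell} gives
\[
\phi_{ij}(r')\ge a_i(r/\theta),\qquad\frac r{\phi_{ij}(r')}\le\frac{\theta}{\beta-1}\,\delta(i,m).
\]

Iterating $(i,m)\mapsto(j,m')$ produces a chain satisfying \eqref{eq:beat2}. The times $s(i,m)$ decrease strictly, so no pair occurs twice. Hence the duration is at most $n\theta T/(\beta-1)$. The argument is unchanged when $a_i=0$.

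\subsection{Proof of Lemma \ref{lem:infinite}}

We construct a potential that pays for each step of the chain. The idea of controlling a whole hierarchy by one real quantity goes back to Bang's proof of the Denjoy--Carleman theorem \cite{bang}, where the quantity is different and the hierarchy is linear.

\textbf{Step 1.} We replace the profile by an exact solution. Starting from $V_i\equiv1$, iterate the right side of
\begin{equation}\label{eq:V}
V_i(t)=\min\Big\{1,\int_0^t\max_{j\in N_i}\phi_{ij}(V_j(s))\,ds\Big\}.
\end{equation}
The iterates decrease, are nondecreasing in $t$, and dominate $v$. By dominated convergence, their limit $V\ge v$ solves \eqref{eq:V}. In particular, each $V_i$ is continuous and nondecreasing.

For $0<r\le V_i(T)$, let $s_i(r)$ be the first time at which $V_i=r$. On $[0,s_i(r)]$, the function $V_i$ equals the integral in \eqref{eq:V}, so it is $C^1$ and convex. Define
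\[
P(i,r)=As_i(r)+(p+1)\int_0^{s_i(r)}\Big(\frac{V_i(t)}r\Big)^pdt .
\]
Convexity gives $V_i(t)/r\le t/s_i(r)$, and hence
\begin{equation}\label{eq:Pbound}
0\le P(i,r)\le(A+1)T.
\end{equation}

\textbf{Step 2.} We claim that there are $j\in N_i$ and $0<r'\le V_j(T)$ with
\begin{equation}\label{eq:descent}
\frac r{\phi_{ij}(r')}+P(j,r')\le P(i,r).
\end{equation}
Write $w=V_i/r$, $S=s_i(r)$ and $P=P(i,r)$. Since $w(0)=0$ and $w(S)=1$, integration by parts gives
\begin{align*}
\int_0^Sw^p\dot w\,(P-At)\,dt&=\frac{P-AS}{p+1}+\frac A{p+1}\int_0^Sw^{p+1}dt\\
&=\int_0^Sw^p\big(1+K(p+1)w\big)\,dt .
\end{align*}
Therefore there is $s\in(0,S]$ with $w(s)>0$ and
\begin{equation}\label{eq:good}
\dot w(s)(P-As)\ge1+K(p+1)w(s).
\end{equation}
Thus $\dot w(s)>0$. Choose $j\in N_i$ with $r\dot w(s)=\phi_{ij}(V_j(s))$, and put $r'=V_j(s)>0$.

Repeated use of \eqref{eq:doubling} gives $\phi_{ij}(\vartheta r')\ge K^{-1}\vartheta^p\phi_{ij}(r')$ for $\vartheta\in[0,1]$. Since $V_j\le r'$ on $[0,s]$, it follows that
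\[
w(s)\ge\frac1r\int_0^s\phi_{ij}(V_j)\,dt\ge\frac{\dot w(s)}K\int_0^s\Big(\frac{V_j}{r'}\Big)^pdt .
\]
Inserting this in \eqref{eq:good} and dividing by $\dot w(s)$, we get
\[
P\ge\frac r{\phi_{ij}(r')}+As+(p+1)\int_0^s\Big(\frac{V_j}{r'}\Big)^pdt .
\]
As $s_j(r')\le s$, this proves \eqref{eq:descent}.

\textbf{Step 3.} Start at $(i,v_i(T))$ and apply \eqref{eq:descent} repeatedly. The step times telescope, and \eqref{eq:Pbound} bounds their sum by $(A+1)T$.

\subsection{Proof of Proposition \ref{prop:counter}}

It suffices to find $C^1$ functions $w_k$ on $[0,1]$, with $w_k(0)=w_k'(0)=0$ and $w_k'$ strictly increasing, such that
\begin{equation}\label{eq:goal}
\sum_{k\ge k_0}\frac{w_k(s_k)}{w_k'(s_{k+1})}=\infty
\end{equation}
for all $k_0$ and all $s_k\in(0,1]$. Indeed, put $v_k=w_k/w_k(1)$ and $\phi_{k,k+1}=2v_k'\circ v_{k+1}^{-1}$, extended to a class $\K$ function. Convexity gives $v_k\le v_k'$, so $v$ is a nonzero $C^1$ profile and Lemma \ref{lem:reduce} applies. A chain with levels $v_k(s_k)$ has duration equal to half of \eqref{eq:goal}.

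\textbf{Step 1.} A \emph{ramp} with foot $a\in(0,1)$ is a convex $C^1$ function $w$ that vanishes on $[0,a]$ and is positive on $(a,1]$. For $s,s'\in[0,1]$, define the cost
\[
c_w(s,s')=\begin{cases}w(s)/w'(s'),&s'>a,\\0,&s\le s'\le a,\\\infty,&\text{otherwise}.\end{cases}
\]
Finite cost implies $s'\ge\min\{s,a\}$. A \emph{passage} through a list $(w_1,\dots,w_m)$ is a sequence $s_1,\dots,s_{m+1}$. Its cost is $\sum_kc_{w_k}(s_k,s_{k+1})$.

We claim that the following holds for every $R\ge0$. For each interval $[a,b]\subset(0,1]$ of length $\ell>0$, there is a list of ramps with feet in $[a,b)$ such that every passage with $s_1\ge b$ costs at least $R\ell$.

This is trivial for $R=0$. Assume it for $R$, and put $\varepsilon=e^{-R}/2$. Divide $[a,b]$ into $M$ equal parts, with $R/M\le\varepsilon/2$. Concatenate their lists from right to left to form a list $W$. Consider a passage through $W$ of finite cost that starts at $s$. For each part $[a',b']$ with $b'\le s$, it enters the corresponding list at a point not less than $b'$. Its cost is therefore at least
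\begin{equation}\label{eq:parts}
R(\min\{s,b\}-a)-\varepsilon\ell/2 .
\end{equation}

The function $g(s)=1/(R(b-s)^++\varepsilon\ell)$ is nondecreasing, and $\int_a^bg>1$. Indeed, the integral is $R^{-1}\log(1+2Re^R)$ if $R>0$, and $2$ if $R=0$. Cutting $g$ off near $a$ and integrating, we obtain a ramp $w$ with foot $a$, $w(b)\ge1$ and $w'\le g$.

Put $w$ in front of $W$. If $s_1\ge b$, the first step costs at least $R(b-s_2)^++\varepsilon\ell$. Adding \eqref{eq:parts} with $s=s_2$, the total cost is at least $(R+\varepsilon/2)\ell$. So the claim for $R$ implies the claim for $R+e^{-R}/4$. These iterates tend to infinity, which proves the claim.

\textbf{Step 2.} For $q\ge1$, choose a list $W_q$ with feet in $[e^{-2q-1},e^{-2q})$ such that passages with $s_1\ge e^{-2q}$ cost at least $2$. Replace each ramp $w$ in it by $\tilde w(s)=w(s)+(s/2)^N$, $N\ge2$. Measure the cost of a step in $(0,1]$ by $\tilde w(s)/\tilde w'(s')$. If $s'$ lies below the foot $a$ of $w$, then
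\begin{equation}\label{eq:tail}
\frac{\tilde w(s)}{\tilde w'(s')}\ge\frac{s^N}{N(s')^{N-1}} .
\end{equation}

If $N\to\infty$ and $(s_N,s_N')\to(s,s')$, the lower limit of the new cost is at least $c_w(s,s')$. This is clear if $s'>a$ or $s\le s'\le a$. If $s'\le a<s$, the numerator tends to $w(s)>0$ and the denominator to zero. If $s'<s\le a$, it follows from \eqref{eq:tail}. By compactness, for all large $N$, every passage through the new list with $s_1\ge e^{-2q}$ costs at least $1$.

Fix such an $N=N_q$ that also satisfies
\[
\Big(\frac{N+\log N}{N-1}\Big)^{|W_q|}\le1+4^{-q}.
\]
Let $(w_k)$ be the concatenation of the new lists for $q=1,2,\dots$

\textbf{Step 3.} Suppose that the sum in \eqref{eq:goal} is finite. Then, for all large $q$, the passage through the $q$-th list costs less than $1$. If it starts at $e^{-y_q}$, Step 2 gives $y_q>2q$.

Within this list, put $Y(s)=\max\{\log(1/s),2q+1\}$. By \eqref{eq:tail}, each step from $s$ to $s'$ satisfies $Y(s')\le Y(s)(N+\log N)/(N-1)$. Hence
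\[
2q+2<y_{q+1}\le(1+4^{-q})\max\{y_q,2q+1\}.
\]
Since $(1+4^{-q})(2q+1)<2q+2$, the maximum equals $y_q$. Thus $y_{q+1}\le(1+4^{-q})y_q$, and $(y_q)$ is bounded. This contradicts $y_q>2q$.

\subsection{Proof of Corollary \ref{cor:integral}}

By Theorem \ref{thm:finite}, we must show that the integral is finite if and only if some chain has finite duration. Put $d=\min_id_i$, $D=\max_id_i$ and $n=|I|$.

Take a chain of finite duration and $\lambda\ge1$. Define
\[
\theta_k=\prod_{l\ge k}\min\{1,(\lambda\tau_l)^{-1/d}\},\qquad y_k=\theta_k^{d_{i_k}}r_k .
\]
Only finitely many factors differ from $1$. By \eqref{eq:subhom},
\[
\phi_{i_ki_{k+1}}(y_{k+1})\ge\Big(\frac{\theta_{k+1}}{\theta_k}\Big)^{d_{i_k}}\frac{y_k}{\tau_k}\ge\lambda y_k .
\]
For each visited node $i$, let $\xi_i=\sup\{y_k:i_k=i\}$. Then $\xi_i\ge c\,\theta_0^D$, where $c>0$ is the least level of the chain at a first visit to a node. Each visited $i$ has a visited $j\in N_i$ with $\lambda\xi_i\le\phi_{ij}(\xi_j)$. Following these edges leads to a simple cycle, so
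\[
\log\frac1{\rho(\lambda)}\le\log\frac1c+\frac Dd\sum_l\big(\log(\lambda\tau_l)\big)^+.
\]
Since $\int_1^\infty(\log(\lambda\tau))^+\lambda^{-2}d\lambda\le\tau$, the integral is finite.

Conversely, suppose that the integral is finite. As $\rho$ is nonincreasing, the numbers $\ell_m=\log(2/\rho(2^m))$ are finite and $\sum2^{-m}\ell_m<\infty$. For each $m\ge0$, choose a cycle $C_m$ with levels at least $e^{-\ell_m}$ that satisfy the cycle inequalities for $\lambda=2^m$. Fix a node $b_m$ of $C_m$, with level $\bar r_m$. We join $(b_m,\bar r_m)$ to $(b_{m+1},\bar r_{m+1})$ by a finite piece of chain.

Take a walk from $b_m$ to $b_{m+1}$ with between $1$ and $n$ edges. Assign its levels backward from $\bar r_{m+1}$ by the rule $r=\min\{1,2^{-m}\phi_{ij}(r')\}$. Each step time is at most $2^{-m}$. By \eqref{eq:subhom}, $\phi_{ij}(r')\ge(r')^{D/d}\phi_{ij}(1)$. So the level assigned to the first node is at least $\exp(-C(m+\ell_{m+1}))$, with $C$ independent of $m$. Any lower level at that node only shortens the first step.

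Before this walk, go around $C_m$ for $H_m$ steps, starting at $b_m$. After $l$ steps, give the current node $i$ its level on $C_m$ multiplied by $e^{-ld_i}$. By \eqref{eq:subhom}, each step time is at most $e^D2^{-m}$. Let $H_m$ be the least multiple of the cycle length with $dH_m\ge C(m+\ell_{m+1})$. We then return to $b_m$ at a level low enough to start the walk.

Concatenating these pieces gives a chain of duration at most $e^D\sum_m2^{-m}(H_m+n)<\infty$.

\end{document}
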